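# The Limit of the Bayes Factor From a Mean and a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker, Damien, and Lenk (2004) found the almost sure exponential rate of a Bayes factor for independent and identically distributed data. They assumed a Kullback–Leibler support condition, a lower bound on the predictive divergences, and a summability condition on variances. We prove their theorem, with no added assumption, by estimating the mean and the variance of the log marginal likelihood. The proof is self-contained and uses no law of large numbers, martingale convergence theorem, or maximal inequality. Under the support and variance conditions, it also gives a necessary and sufficient condition for the normalized log marginal likelihood ratio to have the expected limit.

## 1. INTRODUCTION

A Bayes factor is expected to favor, in large samples, the prior that reaches closer to the true density in the Kullback–Leibler sense. Walker, Damien, and Lenk (2004, thm. 1) gave conditions under which this happens at an exact exponential rate, even when both models are wrong (see also Walker 2004; Chib and Kuffner 2016).

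Their proof treats the two sides of the limit separately. The upper bound comes from the strong law for square-integrable martingale differences. The lower bound is quoted from Barron, Schervish, and Wasserman (1999), and it rests on Kolmogorov's strong law for integrable summands. Maitra and Bhattacharya (2015) followed the same plan for observations that are not identically distributed. Limits of the same form hold under other hypotheses, such as sieve conditions (Shalizi 2009; Chatterjee, Maitra, and Bhattacharya 2017) or regularity conditions on the parameterization (Flynn, Larsson, and Ramdas 2027). We know of no proof under the original hypotheses that avoids the two strong laws.

In this article we dispense with both. Three elementary facts about the log marginal likelihood ratio take their place:

1. Its mean, divided by $n$, has the right limit.
2. It is symmetric in the observations, so its variance is at most $n$ times the variance of its last increment.
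3. It is decreasing in $n$, up to a logarithmic error.

Chebyshev's inequality then gives both sides of the limit together. The complete proof is in Section 2. Section 3 weakens one hypothesis to a necessary and sufficient form, and Section 4 gives an example.

The individual devices are known. The calculation of the mean is that of Barron (1998). The variance bound is the inequality of Efron and Stein (1981), with the usual projection proof (see Boucheron, Lugosi, and Massart 2013, chap. 3). Steele (1982) used that inequality to obtain almost sure limits in geometric probability. The final interpolation is a variant of an argument of Davenport, Erdős, and LeVeque (1963) and Lyons (1988). Our contribution is to show that these devices apply to the marginal likelihood and need only the original hypotheses.

We use the following notation. The observations $X_1,X_2,\ldots$ are independent with density $f_0$ relative to a $\sigma$-finite measure, and $X^n=(X_1,\ldots,X_n)$. Expectations and "a.s." refer to this law. A prior $\Pi$ is a probability measure on densities, with $(f,x)\mapsto f(x)$ jointly measurable. Put $D(f)=\int f_0\log(f_0/f)\in[0,\infty]$ and

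$$
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n=\int R_n(f)\,\Pi(df),\qquad L_n=\log I_n,
$$

with $R_0=I_0=1$. The posterior is $\Pi^n(df)=R_n(f)\Pi(df)/I_n$, and the predictive density is $p_n(x)=\int f(x)\,\Pi^n(df)$. The increments of $L_n$ are

$$
Y_n=L_n-L_{n-1}=\log\frac{p_{n-1}(X_n)}{f_0(X_n)}.
$$

## 2. BAYES FACTORS

The Bayes factor of $\Pi_1$ against $\Pi_2$ is $B_n=I_{1n}/I_{2n}$, where $I_{jn}$ is $I_n$ computed under $\Pi_j$. For a prior $\Pi$ and a number $\delta\ge0$, consider three conditions:

- **(A)** $\Pi\{f:D(f)<d\}>0$ for every $d>\delta$.
- **(B)** $\liminf_n D(p_n)\ge\delta$ a.s.
- **(C)** $\sum_n n^{-2}\operatorname{var}(Y_n)<\infty$.

Condition (C) includes the requirement that each $Y_n$, and hence each $L_n$, be square integrable. Walker et al. (2004) also assumed that the prior mass in (A) vanishes for $d\le\delta$. We do not need this.

**Theorem 1** (Walker, Damien, and Lenk). *If $(\Pi,\delta)$ satisfies* (A), (B), *and* (C), *then $n^{-1}L_n\to-\delta$ a.s. Hence, if $(\Pi_1,\delta_1)$ and $(\Pi_2,\delta_2)$ both satisfy these conditions, then*

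$$
n^{-1}\log B_n\to\delta_2-\delta_1\quad\text{a.s.}
$$

**Proof.** *The mean.* Since $X_n$ is independent of $p_{n-1}$, we have $EY_n=-ED(p_{n-1})$. Fatou's lemma and (B) give $\liminf_n ED(p_n)\ge\delta$, so $\limsup_n n^{-1}EL_n\le-\delta$.

For $d>\delta$, let $Q$ be the prior conditioned on $A=\{f:D(f)<d\}$. Then $I_n\ge\Pi(A)\int R_n\,dQ$, and Jensen's inequality gives

$$
EL_n\ge\log\Pi(A)+\int E\log R_n(f)\,Q(df)\ge\log\Pi(A)-nd.
$$

Fubini's theorem applies because $(\log R_n)^+\le R_n$ and $ER_n\le1$. Therefore

$$
n^{-1}EL_n\to-\delta. \tag{1}
$$

*The variance.* For a square-integrable function $Z$ of $X^n$, put $\Delta_iZ=E(Z\mid X^i)-E(Z\mid X^{i-1})$. These differences are orthogonal, so $\operatorname{var}(Z)=\sum_{i=1}^nE(\Delta_iZ)^2$.

Let $W_i$ be $L_n$ minus the same statistic computed with $X_i$ left out. The subtracted term does not involve $X_i$, so $\Delta_iL_n=\Delta_iW_i$ by independence. By symmetry, $W_i$ has the law of $Y_n$. Thus

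$$
\operatorname{var}(L_n)=\sum_{i=1}^nE(\Delta_iW_i)^2\le\sum_{i=1}^n\operatorname{var}(W_i)=n\operatorname{var}(Y_n). \tag{2}
$$

*Near monotonicity.* For $m\le n$, the ratio $I_n/I_m=\int\prod_{m<i\le n}\{f(X_i)/f_0(X_i)\}\,\Pi^m(df)$ has mean at most 1, as is seen by conditioning on $X^m$. So $M=\sum_{1\le m\le n}n^{-3}I_n/I_m$ has mean at most $\sum_n n^{-2}$ and is finite a.s. Every term is at most $M$, so

$$
L_n\le L_m+\log(Mn^3)\qquad\text{for all }1\le m\le n. \tag{3}
$$

*The limit.* Fix $\varepsilon>0$. Call $n$ *good* if $|L_n-EL_n|\le\varepsilon n$, and *bad* otherwise. By Chebyshev's inequality, (2), and (C),

$$
E\sum_{n\text{ bad}}\frac1n\le\sum_n\frac{\operatorname{var}(L_n)}{\varepsilon^2n^3}\le\sum_n\frac{\operatorname{var}(Y_n)}{\varepsilon^2n^2}<\infty .
$$

Almost surely, then, the bad integers have a finite sum of reciprocals, and so infinitely many integers are good. For large $n$, let $a$ and $b$ be the consecutive good integers with $a\le n<b$. As $n\to\infty$,

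$$
\frac{b-a-1}{b}\le\sum_{k>a,\ k\text{ bad}}\frac1k\to0,
$$

so $a/n\to1$ and $b/n\to1$. By (3),

$$
EL_b-\varepsilon b-\log(Mb^3)\ \le\ L_n\ \le\ EL_a+\varepsilon a+\log(Mn^3).
$$

Dividing by $n$ and using (1) gives $\limsup_n|n^{-1}L_n+\delta|\le\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence. The statement about $B_n$ follows by subtraction. ∎

Under these conditions, the Bayes factor therefore grows exponentially when $\delta_1<\delta_2$ and decays exponentially when $\delta_1>\delta_2$.

## 3. PREDICTIVE DENSITY

The proof used (B) only through an averaged consequence, and that consequence is exactly what is needed. Write $K_n=\sum_{k=0}^{n-1}D(p_k)$, so that $EL_n=-EK_n$.

**Theorem 2.** *Under* (A) *and* (C), *the following are equivalent:*

1. $\liminf_n n^{-1}EK_n\ge\delta$.
2. $n^{-1}L_n\to-\delta$ *a.s.*
3. $n^{-1}K_n\to\delta$ *a.s.*

**Proof.** Statement 1 says that $\limsup_n n^{-1}EL_n\le-\delta$, which is all that the proof of Theorem 1 took from (B). So 1 implies 2. Fatou's lemma shows that 3 implies 1.

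Now assume 2. Following Walker et al. (2004), consider

$$
S_n=L_n+K_n=\sum_{k=1}^n\{Y_k-E(Y_k\mid X^{k-1})\}.
$$

The summands are orthogonal, and the $k$th has second moment at most $\operatorname{var}(Y_k)$. Hence

$$
\sum_n n^{-3}ES_n^2\le\sum_k\operatorname{var}(Y_k)\sum_{n\ge k}n^{-3}\le2\sum_k k^{-2}\operatorname{var}(Y_k)<\infty.
$$

This time call $n$ good if $|S_n|\le\varepsilon n$. As before, the consecutive good integers $a\le n<b$ satisfy $a/n\to1$ and $b/n\to1$ a.s. Because $K_n$ is nondecreasing,

$$
-L_a-\varepsilon a\le K_n\le-L_b+\varepsilon b.
$$

Dividing by $n$ and letting $\varepsilon\to0$ gives 3. ∎

The equivalence of 2 and 3 also follows from the original martingale argument. The additional information is that the condition on expectations in 1 suffices.

When $\delta=0$, statement 1 is automatic. Under (A) and (C), the convexity of $D$ then gives

$$
D\Big(N^{-1}\sum_{n=1}^Np_n\Big)\le N^{-1}K_{N+1}\to0\quad\text{a.s.}
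$$

This recovers Theorem 3 of Walker et al. (2004).

## 4. ILLUSTRATION

We show that statement 1 of Theorem 2 is strictly weaker than (B).

**Example.** Let $f_0$ be uniform on $[0,1]$. Let $g$ equal $3/2$ on the left half of the interval and $1/2$ on the right half, and let $\Pi$ give mass $1/2$ to each of $g$ and $2-g$. Both densities have divergence $\delta=\tfrac12\log(4/3)$, and $|Y_n|\le\log2$. So (A) and (C) hold.

Let $T_n$ be the number of the first $n$ observations in the left half, minus the number in the right half. This is a simple symmetric random walk, so it returns to 0 infinitely often a.s. At each return $p_n=f_0$, and thus (B) fails. However,

$$
I_n=e^{-n\delta}\cosh(T_n\log\sqrt3),
$$

and $E|T_n|\le\sqrt n$. Therefore $EK_n=-EL_n\ge n\delta-\sqrt n\,\log\sqrt3$, and statement 1 holds.

## 5. DISCUSSION

The original proof is brief on the page because its two main ingredients are quoted. Written out, it needs the convergence theorem for square-integrable martingales, Kronecker's lemma, Kolmogorov's strong law, and the argument that transfers that law to an integral over the prior. The proof in Section 2 is already written out. It needs only Fatou's lemma, Fubini's theorem, the inequalities of Jensen and Chebyshev, and orthogonality.

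The saving comes from symmetry. Condition (C) appears to control only the effect of the latest observation. But any observation could have arrived last, so (C) controls the effect of every observation, and hence the variance of $L_n$ itself. This is also the limitation of the method. Inequality (2) relies on independent and identically distributed sampling, which is the setting of the theorem, whereas the martingale half of the original argument extends to other settings.
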